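# Visit-Count Stepsizes in the Kernel Stochastic Gradient Algorithm: Convergence and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barty, Roy and Strugarek proposed to choose the step and the window of their kernel gradient algorithm according to how often the neighbourhood of the current draw has been visited. They left the convergence of this rule open.

We study the rule for smooth, strongly convex closed-loop problems with measurability constraints. The noise has a density bounded above and below on a cube, and the kernels are Gaussians reflected at the boundary. At local count $N$, the step is $N^{-\alpha}$ and the window has volume $N^{-\beta}$, with $\alpha,\beta>0$ and $\alpha+\beta\le1<2\alpha+\beta$. We also require $\beta\le2/3$ if some decision observes exactly one scalar.

If $\alpha+\beta=1$, the iterates converge almost surely for every continuous density. If $\alpha+\beta<1$, they converge when the density has modulus of continuity $o(1/\log(1/t))$. This order is sharp. For every concave modulus that is not $O(1/\log(1/t))$, there is a one-dimensional, noiseless least-square problem whose density has that modulus and whose iterates are almost surely unbounded. Counting visits in wider windows restores convergence, for $\alpha+\beta<1$, without any continuity. The convergence results assume no regularity of the optimal feedback.

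**Keywords:** Closed-Loop Problems, Asynchronous Stochastic Approximation, Adaptive Windows

## 1. Motivation

A closed-loop problem asks for a feedback $u$ minimizing $\mathbb E\,j(u(\boldsymbol\xi),\boldsymbol\xi)$. The algorithm of [Barty et al., 2005a] draws one scenario at each iteration, evaluates the gradient there, and corrects $u$ by a kernel centered at that scenario. With a deterministic schedule, the kernels shrink at the same speed everywhere, even where few draws have fallen. Remark 3.3 of that paper therefore suggests running the schedule on a local visit count. The authors could not prove convergence, because the step and the window then depend on the current draw.

With finitely many components, local counts are a standard part of stochastic approximation [Tsitsiklis, 1994; Borkar, 1998]. On a continuum, the results we know are of three kinds.

- The theorems of [Barty et al., 2005a, 2005b] assume a bound on the bias of the update along the iterates.
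- The analyses of [Tarrès and Yao, 2014], [Dieuleveut and Bach, 2016], [Berthier et al., 2020] and [Zhang and Simon, 2022] need no such bound, but use symmetric positive kernels chosen before the draw.
- Data-driven neighbourhoods appear in [Hazan and Megiddo, 2007] and [Zhao and Lai, 2023], through separate local learners or local averages.

None of these covers the visit-count rule. Its corrections overlap, and its mean update is not symmetric: a draw at $x$ can move the control at $y$ much more than a draw at $y$ moves it at $x$. Moreover, the counter is built from the windows that it selects.

We show that this asymmetry can destroy convergence, and we identify the scale at which it does so. Suppose that $\alpha+\beta<1$. At iteration $k$, with window $h$, the algorithm is fitting frequencies $\omega$ for which $h^2|\omega|^2$ is of order $\log k$. A relative change $\delta$ of the window multiplies the response of a Gaussian at these frequencies by $k^{c\delta}$. Neighbouring points are thus weighted comparably only if $\delta\log k$ stays bounded.

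Section 2 proves convergence for a general class of counters (Theorem 2.2), and then for the visit-count rule (Theorem 2.3). Section 3 proves the matching divergence result (Theorem 3.1).

Several tools are borrowed. Time-dependent exponential weights in frequency are used in [Foias and Temam, 1989], and their localized form is standard in microlocal analysis [Martinez, 2002]. Our last-iterate estimate adapts the smoothing argument for gradient flows [Brézis, 1973]. The counterexample factorizes a positive weight, as in [Helson and Szegő, 1960].

## 2. Theoretical framework

### 2.1. Algorithm

We consider the problem

$$\min_{u\in U^f}\ \mathcal J(u):=\mathbb E\,j(u(\boldsymbol\xi),\boldsymbol\xi),\tag{1}$$

under the following standing assumptions.

- The noise $\boldsymbol\xi$ has a density on $[0,\pi]^m$ that lies between two positive constants.
- The set $U^f$ consists of the square integrable controls $u=(u_1,\dots,u_q)$ such that $u_a$ depends only on the coordinates in a given set $I_a$. These coordinates range over a cube $\Xi_a$ of dimension $d_a$ and have density $p_a$. Nested sets $I_a$ give multistage problems.
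- The cost $j$ is measurable. The function $j(\cdot,\xi)$ is strongly convex with Lipschitz gradient, uniformly in $\xi$. The variable $j(0,\boldsymbol\xi)$ is integrable, and $\nabla_uj(0,\boldsymbol\xi)$ is square integrable.

We identify $U^f$ with $\bigoplus_aL^2(\Xi_a)$, taken with Lebesgue measure, and denote its norm by $\|\cdot\|$. The gradient of $\mathcal J$ is

$$g(u)_a(x)=p_a(x)\,\mathbb E\big(\partial_aj(u(\boldsymbol\xi),\boldsymbol\xi)\mid\boldsymbol\xi_{I_a}=x\big).$$

There are $B,L>0$ such that

$$\langle g(u)-g(v),u-v\rangle\ge B\|u-v\|^2,\qquad\|g(u)-g(v)\|\le L\|u-v\|.\tag{2}$$

Problem (1) has a unique solution $u^*$, and $g(u^*)=0$.

Functions on $[0,\pi]^d$ are extended to $\mathbb R^d$ by reflection in the faces. Let $G_s(y)=(4\pi s)^{-d/2}e^{-|y|^2/4s}$. Its window is $2\sqrt s$ and its Fourier transform is $e^{-s|\omega|^2}$. Let $K_s(x,\cdot)$ be the sum of $G_s(\cdot-x')$ over the mirror images $x'$ of $x$. This is a probability density on the cube, and it multiplies the cosine of frequency $\nu$ by $e^{-s|\nu|^2}$.

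We fix exponents such that

$$\alpha,\beta>0,\qquad\alpha+\beta\le1<2\alpha+\beta.\tag{3}$$

All power schedules satisfying condition (16) of [Barty et al., 2005a] satisfy (3).

**Algorithm 2.1.** Start from $u^0=0$ and $f^0_a=0$. Step $k$:

- Draw $\boldsymbol\xi^{k+1}$ independently of the past.
- For each $a$, set $x=\boldsymbol\xi^{k+1}_{I_a}$ and
$$N^k_a(x)=1+\lfloor f^k_a(x)\rfloor,\quad\rho=N^k_a(x)^{-\alpha},\quad\epsilon=N^k_a(x)^{-\beta},\quad s=\epsilon^{2/d_a}/4.$$
- Update the control and the counter:
$$u_a^{k+1}=u_a^k-\rho\epsilon\,\partial_aj(u^k(\boldsymbol\xi^{k+1}),\boldsymbol\xi^{k+1})\,K_s(x,\cdot),\tag{4}$$
$$f_a^{k+1}=f_a^k+K_s(x,\cdot).\tag{5}$$

When every decision observes the whole noise, this is the rule of [Barty et al., 2005a, Remark 3.3], with reflected kernels and counts starting at one. If $I_a$ is empty we take $K=1$. Such a component has only the frequency zero, and all the estimates below hold trivially for it.

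Let $\mathcal F^k$ be the sigma field of the first $k$ draws. When working on one component, we drop the index $a$ and put $b=\beta/d$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Convergence for regular counters

We first allow any nonnegative $\mathcal F^k$-measurable counters $f_a^k$ that are nondecreasing in $k$, in place of (5).

**Theorem 2.2.** *Assume (3) and one of the following conditions.*

*(i) $\alpha+\beta=1$, and for each component, $f^k/k$ a.s. converges uniformly to a deterministic, positive, continuous function.*

*(ii) $\alpha+\beta<1$, and for each component there are $b'\in(0,b)$ and deterministic functions $F^k$, with $F^0=0$ and $c\le F^{k+1}-F^k\le C$, such that a.s.*

$$\sup_{|x-z|\le k^{-b'}}\Big|\frac{f^k(x)}{F^k(z)}-1\Big|=o\Big(\frac1{\log k}\Big),\tag{6}$$

$$\|f^k-f^l\|_\infty\le C(k-l+k^\beta\log k)\quad\text{for large }k\text{ and }k/2\le l\le k.\tag{7}$$

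*Then the iterates (4) satisfy $\|u^k-u^*\|\to0$ and $\mathcal J(u^k)\to\mathcal J(u^*)$ a.s.*

**Proof.** In case (i), let $F^k$ be $k$ times the limit of $f^k/k$. Put

$$\gamma_k=k^{-\alpha-\beta},\qquad s_k=(N^k)^{-2b}/4,\qquad\varphi_k=(N^k/k)^{-\alpha-\beta}.$$

Define $\bar s_k$ and $\bar\varphi_k$ in the same way, with $F^k$ in place of $N^k$. The functions $s_k,\varphi_k$ are $\mathcal F^k$-measurable. Hence

$$u^{k+1}=u^k-\gamma_k\big(T_kg(u^k)+\zeta_k\big),\qquad T_ky=\int\varphi_k(x)y(x)K_{s_k(x)}(x,\cdot)\,dx,$$

where $T_k$ acts componentwise and $\mathbb E(\zeta_k\mid\mathcal F^k)=0$.

Fix a control $v$ whose components are cosine polynomials. Set $\Delta=\|v-u^*\|$ and $S_k=1+\max_{l\le k}\|u^l-u^*\|$. We shall prove that a.s.

$$\|u^k-u^*\|\le C\Delta+o(1)S_k,\tag{8}$$

with $C$ independent of $v$. This forces $S_k$ to be bounded. Letting $\Delta\to0$ along a sequence then proves the theorem.

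*Step 1: a Lyapunov norm.* Take $R\ge1$ and, for each component, $r\in(0,1]$. Let $\chi$ be the positive multiple of $G_{r^2}$ with $(2\pi)^d\int\chi^2=1$. Define

$$\widetilde e(z,\omega)=\int_{\mathbb R^d}\chi(y-z)e(y)e^{-i\omega\cdot y}dy,\qquad z\in[0,\pi]^d,\ \omega\in\mathbb R^d.$$

By Plancherel's formula, $\iint|\widetilde e|^2=\|e\|^2$. Let $\psi(t)=\int_0^t\min(1,R/t')\,dt'$. Given positive functions $\bar s,\bar\varphi$, put

$$W(z,\omega)=\frac{\exp\psi(\bar s(z)|\omega|^2)}{\bar\varphi(z)},\qquad\|e\|_W^2=\iint W|\widetilde e|^2.\tag{9}$$

We write $\|\cdot\|_k$ for the Hilbert norm obtained from $\bar s_k,\bar\varphi_k$, summing the squares over the components. It satisfies $\|e\|\le C\|e\|_k$.

Call time $k$ *regular* if, for every component, the hypotheses of Lemma 2.6 hold for $s_k,\varphi_k,\bar s_k,\bar\varphi_k$, with $h=k^{-b}$, a fixed large $C_0$, and $\eta\le\eta_1$. Here $\eta_1$ is small enough that the operator $E$ of the lemma has norm at most $B/4L$. Regularity of $k$ is an $\mathcal F^k$-measurable event. At regular times the lemma gives

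$$\|T_ky\|_k\le C\|y\|,\qquad\mathbb E(\|\zeta_k\|_k^2\mid\mathcal F^k)\le Ck^\beta(1+\|u^k-u^*\|^2).$$

*Step 2: one iteration.* We have $\bar s_{k+1}\le(1-c/k)\bar s_k$. Concavity of $\psi$ gives
$$\psi(t)-\psi((1-c/k)t)\ge c\min(t,R)/k.$$
Split the integral (9) at $\bar s_k|\omega|^2=\theta$, where $0<\theta\le R\le k$. This yields

$$\|e\|_{k+1}^2\le\Big(1-\frac{2c_0\theta-C_1}{k}\Big)\|e\|_k^2+\frac{C_2\theta e^\theta}{k}\|e\|^2.\tag{10}$$

These constants do not depend on $j$, $R$ or $r$. The constant $C_1$ accounts for the variation of $\bar\varphi_k$, and is zero in case (i).

Let $u,u',y$ be $\mathcal F^k$-measurable, and let $\zeta$ be conditionally centered. Put $e=u-u'$ and
$$e^+=e-\gamma_k\big(T_k(g(u)-g(u')+y)+\zeta\big).$$
At a large regular time, Lemma 2.6(a), (2) and Young's inequality give

$$\mathbb E(\|e^+\|_k^2\mid\mathcal F^k)\le(1+C_3\gamma_ke^{-R/2})\|e\|_k^2-B\gamma_k\|e\|^2+C\gamma_k\|y\|^2+\gamma_k^2\,\mathbb E(\|\zeta\|_k^2\mid\mathcal F^k).$$

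Suppose that $k/R$ is large and

$$C_2\theta e^\theta\le Bk\gamma_k/8,\qquad C_1+C_3k\gamma_ke^{-R/2}\le c_0\theta.\tag{11}$$

Apply (10) to $e^+$, using $\|e^+\|^2\le2\|e\|^2+C\|e^+-e\|_k^2$. We obtain

$$\mathbb E(\|e^+\|_{k+1}^2\mid\mathcal F^k)\le\Big(1-\frac{c_0\theta}k\Big)\|e\|_k^2-\frac B2\gamma_k\|e\|^2+C\gamma_k\|y\|^2+C\gamma_k^2\,\mathbb E(\|\zeta\|_k^2\mid\mathcal F^k).\tag{12}$$

*Step 3: separating the noise.* For a starting time $n$, define
$$\bar u^n=u^n,\qquad\bar u^{k+1}=\bar u^k-\gamma_kT_kg(\bar u^k).$$
Let $Y_k=\|u^k-\bar u^k\|_k^2/S_k^2$ and $V_k=\|\bar u^k-v\|_k^2$. Use (12) once with $y=0$, $\zeta=\zeta_k$, and once with $y=g(v)$, $\zeta=0$. As long as the times are regular,

$$\mathbb E(Y_{k+1}\mid\mathcal F^k)\le(1-c_0\theta/k)Y_k+Ck^{-2\alpha-\beta},\tag{13}$$

$$V_{k+1}\le(1-c_0\theta/k)V_k-\tfrac B2\gamma_k\|\bar u^k-v\|^2+C\gamma_k\Delta^2.\tag{14}$$

We set $Y_k=0$ after the first irregular time, which preserves (13).

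*Step 4: case (i).* Here $k\gamma_k=1$. Choose a small constant $\theta$, and then a large constant $R$, so that (11) holds. By uniform continuity, for a small enough constant $r$, a.s. all large times are regular.

The lemma of [Robbins and Siegmund, 1971] implies that a nonnegative adapted sequence satisfying (13) tends to zero a.s., since $\sum k^{-1}=\infty$ and $\sum k^{-2\alpha-\beta}<\infty$. On the event that all times from $n$ onward are regular, (14) gives $\limsup V_k\le C\Delta^2$. The union of these events over $n$ has probability one, which proves (8).

*Step 5: case (ii), energy bounds.* Let $n$ run through the powers of two. We work on $n\le k\le2Mn$, for a constant $M$ chosen below, with

$$\theta=\tfrac12(1-\alpha-\beta)\log n,\qquad R=4\log n,\qquad r=n^{-(b+b')/2}.$$

For large $n$, (11) holds, and by (6) all these times are a.s. regular. Since $Y_n=0$, the maximal inequality for nonnegative supermartingales and (13) give

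$$\mathbb P\big(\max_kY_k>n^{-c}\big)\le Cn^{c+1-2\alpha-\beta}.$$

For small $c$ these probabilities are summable. Thus $\|u^k-\bar u^k\|=o(1)S_k$ a.s., uniformly on the block.

Chebyshev's inequality and the Borel–Cantelli lemma show that the gradient sampled at time $l$ has norm at most $lS_l$ for large $l$. Since the counters are nondecreasing, every kernel used before time $n$ has $s\ge n^{-2b}/C_0$. Lemma 2.6(d) then gives $V_n\le n^CS_n^2$ for large $n$, with $C$ independent of $M$ and $v$.

The sequence $k\gamma_k$ increases, so (14) implies

$$V_k\le(n/k)^{c_0\theta}\,V_n+C\Delta^2k\gamma_k/\log n.$$

Choose $M$ so that the first term is at most $S_n^2/n$ when $k\ge Mn/2$.

Fix $k_1\in[Mn,2Mn]$ and a small constant $\vartheta$. Put

$$k_0=k_1-\lfloor\vartheta k_1/\log n\rfloor,\qquad\tau_k=\sum_{l=k_0}^{k-1}\gamma_l,\qquad\tau=\tau_{k_1}\asymp\frac{n^{1-\alpha-\beta}}{\log n}.$$

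Write $g_k=g(\bar u^k)$ and $\Delta_n^2=\Delta^2+S_n^2/n$. The bound on $V_k$ and summation of (14) give

$$V_{k_1}+\sum_{k=k_0}^{k_1-1}\gamma_k\|g_k\|^2\le C\tau\Delta_n^2.\tag{15}$$

*Step 6: case (ii), the last iterate.* Since $\tau\to\infty$, (15) only makes the average error small. To control the error at time $k_1$, we use the regularity in time (7).

Freeze the norm at time $k_1$. If $\vartheta$ is small enough, Lemma 2.6 applies in this norm to every $T_k$ with $0\le k_1-k\le2\vartheta k_1/\log n$. It gives operators $E_k$ with $\|E_k\|\le B/4L$.

Let $\bar E_k$ be the average of the $\ell=\lceil n^\beta\log n\rceil$ most recent operators $E_l$. By (7) and Lemma 2.6(b), we have $\|E_l-E_{l'}\|\le CR\ell/n$ when $|l-l'|\le\ell$. Since $\alpha>0$, it follows that

$$\|\bar E_k-E_k\|\le C/\tau,\qquad\|\bar E_{k+1}-\bar E_k\|\le C\gamma_k/\tau.$$

Put $z_k=(I+\bar E_k)g_k$, and define $w_k$ by $\langle w_k,e\rangle_{k_1}=\langle z_k,e\rangle$ for all $e$ of finite norm. Since $e^{-R/4}=1/n$, Lemma 2.6(a) gives

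$$\bar u^{k+1}-\bar u^k=-\gamma_k(w_k+o_k),\qquad\|o_k\|\le C\|g_k\|/\tau.$$

By (2), the map $(I+\bar E_k)g$ is Lipschitz and strongly monotone with modulus $3B/4$. Also $\|g_{k+1}\|\le2\|g_k\|$. Therefore

$$\langle w_k,z_{k+1}-z_k\rangle\le-c\gamma_k\|w_k\|^2+C\gamma_k\|g_k\|^2/\tau^2,$$
$$\|z_{k+1}-z_k\|\le C\gamma_k\big(\|w_k\|+\|g_k\|/\tau\big).$$

Let $Q_k=\|w_k\|_{k_1}^2=\langle z_k,w_k\rangle$, so that $Q_k\le2\|g_k\|\|w_k\|$. Expanding the square gives

$$Q_{k+1}-Q_k\le2\langle w_k,z_{k+1}-z_k\rangle+C\|z_{k+1}-z_k\|^2\le-c\gamma_k\|w_k\|^2+C\gamma_k\|g_k\|^2/\tau^2.$$

Consequently,

$$\tau_{k+1}^2Q_{k+1}-\tau_k^2Q_k\le\gamma_k\big(-c\tau_{k+1}^2\|w_k\|^2+4\tau_{k+1}\|w_k\|\|g_k\|+C\|g_k\|^2\big)\le C\gamma_k\|g_k\|^2.$$

Summing and using (15), we get $Q_{k_1}\le C\Delta_n^2/\tau$. Finally, with $e=\bar u^{k_1}-v$,

$$\tfrac B2\|e\|^2-C\Delta^2\le\langle z_{k_1},e\rangle=\langle w_{k_1},e\rangle_{k_1}\le(Q_{k_1}V_{k_1})^{1/2}\le C\Delta_n^2.$$

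The intervals $[Mn,2Mn]$ cover all large times, so (8) follows. □

### 2.3. The visit-count rule

**Theorem 2.3.** *Assume (3), and assume $\beta\le2/3$ if some $d_a$ equals one. Suppose that either*

*(i) $\alpha+\beta=1$ and every $p_a$ is continuous, or*

*(ii) $\alpha+\beta<1$ and every $p_a$ has modulus of continuity $o(1/\log(1/t))$ as $t\to0$.*

*Then Algorithm 2.1 satisfies $\|u^k-u^*\|\to0$ and $\mathcal J(u^k)\to\mathcal J(u^*)$ a.s.*

**Proof.** By Lemma 2.8, $f^k_a/k\to p_a$ uniformly and (7) holds. This settles case (i). In case (ii), split the sum in (18) at $\sqrt n$. The right-hand side is then seen to be $o(1/\log n)$. Hence (6) holds with $F^k=kp_a$ and $b'=b/2$, and Theorem 2.2 applies. □

Case (i) includes the pair $(\alpha,\beta)=(1/3,2/3)$ recommended in [Barty et al., 2005a]. In case (ii), the condition on the density disappears if visits are counted by a recursive density estimator [Wolverton and Wagner, 1969] with wider windows.

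**Corollary 2.4.** *Assume (3) and $\alpha+\beta<1$. In (5) only, replace $s$ by $(k+1)^{-2\beta'/d_a}/4$, where $0<\beta'<\beta$. Then $u^k\to u^*$ a.s. for every density lying between two positive constants.*

**Proof.** Take $F^k=\mathbb Ef^k$. Its increments are Gaussian averages of $p_a$, and $|\nabla F^k|\le Ck^{1+\beta'/d}$. The concentration bound (19) below holds with $A_n=Cn^\beta$. It gives (7), and $\|f^k/F^k-1\|_\infty=O(k^{-c})$. Thus (6) holds for any $b'\in(\beta'/d,b)$. □

The rule also attains the classical nonparametric regression rate of [Stone, 1982].

**Corollary 2.5.** *In Theorem 2.3(i), let $d=\max_ad_a\ge1$ and $\beta=d/(2\sigma+d)$. Suppose that the cosine coefficients of each $u^*_a$ satisfy $\sum_\nu|\nu|^{2\sigma}|\hat u^*_a(\nu)|^2<\infty$. If $\rho$ is multiplied by a sufficiently large constant, then*
$$\|u^k-u^*\|^2=O_{\mathbb P}\big(k^{-2\sigma/(2\sigma+d)}\big).$$

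**Proof.** Multiplying $\rho$ by a constant amounts to multiplying $j$, and hence $B$. We can therefore satisfy (11) with $c_0\theta=3$ and fixed $R,r$. Condition on $\mathcal F^{n_0}$, and replace all errors by zero after the first irregular time from $n_0$ onward.

On a dyadic block $n\le k<2n$, let $v_a$ be the truncation of $u_a^*$ to $|\nu|\le n^{\beta/d_a}$. Then $\Delta^2\le Cn^{-\alpha}$. Apply (12) to $u^k-v$, with $y=g(v)$ and $\zeta=\zeta_k$. The negative term absorbs the part of the noise that is proportional to $\|u^k-v\|^2$.

Over the block, the mean of $\|u^k-v\|_k^2$ is thus multiplied by at most $1/8$ and increased by at most $Cn^{-\alpha}$. By Lemma 2.6(d), passing to the next $v$ costs a factor $2$ and another $Cn^{-\alpha}$. The mean is therefore $O(k^{-\alpha})$. Let $n_0\to\infty$ to conclude. □

### 2.4. Technical Lemmas

The first lemma shows that, in the norm (9), the mean update is close to an exact gradient step.

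**Lemma 2.6.** *Given $C_0$ and $d$, there are $\eta_0,C>0$ with the following property. Let $h,r\in(0,1]$ and $R\ge1$. Suppose that $s/h^2,\bar s/h^2,\varphi,\bar\varphi$ take values in $[1/C_0,C_0]$, that*

$$\Big|\log\frac{s(x)}{\bar s(z)}\Big|+\Big|\log\frac{\varphi(x)}{\bar\varphi(z)}\Big|\le\delta\quad\text{whenever }|x-z|\le rR,$$

*and that $\eta:=R\delta+R^2h/r\le\eta_0$. Put $Ty=\int\varphi(x)y(x)K_{s(x)}(x,\cdot)\,dx$.*

*(a) There is an operator $E$ on $L^2$ with $\|E\|\le C\eta$ and*
$$\big|\langle Ty,e\rangle_W-\langle(I+E)y,e\rangle\big|\le Ce^{-R/4}\|y\|\|e\|_W.$$

*(b) If $s_1,\varphi_1$ satisfy the same hypotheses and give $E_1$, then*
$$\|E-E_1\|\le CR\big(\|\log(s/s_1)\|_\infty+\|\log(\varphi/\varphi_1)\|_\infty\big).$$

*(c) For all $x$, $\|K_{s(x)}(x,\cdot)\|_W^2\le Ch^{-d}$.*

*(d) In terms of cosine coefficients, $\|e\|_W^2\le e^{CR}\sum_\nu e^{h^2|\nu|^2/C_0}|\hat e(\nu)|^2$.*

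**Proof.** Write $t=\bar s(z)|\omega|^2$. Call $x$ *near* if $|x-z|\le rR$, and *far* otherwise. After reflection, $Ty=\int_{\mathbb R^d}\varphi(x)y(x)G_{s(x)}(\cdot-x)\,dx$. With $s=s(x)$, we have the identity

$$G_{r^2}(\cdot-z)\,G_s(\cdot-x)=G_{r^2+s}(x-z)\,G_{s'}(\cdot-x'),\qquad s'=\frac{sr^2}{r^2+s},\quad x'=x+\frac{s(z-x)}{r^2+s}.\tag{16}$$

*Main part.* For $t\le R$, (16) shows that the near points contribute to $W\,\widetilde{Ty}$ the quantity

$$\int_{\rm near}\chi(x-z)y(x)e^{-i\omega\cdot x}e^{\Theta}\,dx,$$

where

$$\Theta=\log\frac{\varphi(x)}{\bar\varphi(z)}-\frac d2\log\Big(1+\frac s{r^2}\Big)+\frac{s|x-z|^2}{4r^2(r^2+s)}-i\omega\cdot(x'-x)+(\bar s(z)-s')|\omega|^2.$$

Fix $z$. Measure a function of $(x,\omega)$ on this region by the infimum of $\sum_l\|a_l\|_\infty\|b_l\|_\infty$ over its representations $\sum_la_l(x)b_l(\omega)$. This norm is submultiplicative. By Plancherel's formula, it bounds the norm of the corresponding operator from $L^2(dx)$ to $L^2(d\omega)$, up to the factor $(2\pi)^{d/2}$.

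Since $|\omega|\le C\sqrt R/h$, the function $\Theta$ has norm at most $C\eta$. So does $e^\Theta-1$. Define $\langle Ey,e\rangle$ by putting $e^\Theta-1$ in place of $e^\Theta$ above and taking the scalar product with $\widetilde e$ over $\{t\le R\}$. Then $\|E\|\le C\eta$. The same estimate for the difference of two functions $\Theta$ gives (b).

*Remainders.* Let $\chi_1(x)=r^{-d/2}e^{-|x|^2/6r^2}$. Suppose that $\lambda\ge0$ and $s'-\lambda\ge ch^2$. The Fourier multiplier $e^{\lambda|\omega|^2}$ replaces $s'$ by $s'-\lambda$ in (16). Since $|x'-x|\le C|x-z|h^2/r^2$ and $h/r$ is small, it maps $\chi(\cdot-z)G_s(\cdot-x)$ to a function bounded by

$$C\chi_1(x-z)\,G_{Ch^2}(\cdot-x).\tag{17}$$

For near points take $\lambda=3\bar s(z)/4$. On $\{t>R\}$ we have $W^{1/2}\le Ce^{-R/4}e^{\lambda|\omega|^2}$. By (17) and Young's convolution inequality, this part of $\langle Ty,e\rangle_W$ is at most $Ce^{-R/4}\|y\|\|e\|_W$.

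For far points take $\lambda=h^2/2C_0$. The bound $\psi(t)\le\varepsilon t+R\log(1/\varepsilon)$, valid for $0<\varepsilon\le1$, gives $W^{1/2}\le e^{CR}e^{\lambda|\omega|^2}$. At far points,
$$\chi_1(x-z)\le e^{-R^2/12}\,r^{-d/2}e^{-|x-z|^2/12r^2}.$$
Since $e^{CR-R^2/12}\le Ce^{-R/4}$, the far part obeys the same bound.

The corresponding parts of $\langle y,e\rangle$ obey it as well, because $W\ge ce^R$ on $\{t>R\}$ and $\chi$ has Gaussian tails. This proves (a).

For (c), apply (17) to each mirror image of $x$, with the same two choices of $\lambda$, and use $\|G_{Ch^2}\|_2\le Ch^{-d/2}$. Then sum over the images and integrate in $z$.

For (d), the bound on $\psi$ gives
$$W\le e^{CR}e^{h^2|\omega|^2/2C_0}\le e^{CR}e^{h^2|\nu|^2/C_0}e^{h^2|\omega-\nu|^2/C_0}.$$
Use the first of these radial bounds, and integrate in $z$ over a full period. Parseval's formula separates the frequencies $\nu$, each with the profile $|\hat\chi(\omega-\nu)|^2$. The last exponential has bounded integral against this profile, since $h/r$ is small. □

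The counter (5) is a variable-window density estimator, in the sense of [Abramson, 1982], that serves as its own pilot. The next inequality limits this feedback.

**Lemma 2.7.** *Consider the centered Gaussian densities on $\mathbb R^d$ whose windows lie in an interval $[h,he^x]$. Let $\mathcal S(x)$ and $\mathcal I(x)$ be the integrals of their pointwise supremum and infimum. There are $c_d\le d/2$ and $\mu\ge1$ such that*

$$\mathcal S(x)=1+c_dx,\qquad\mathcal I(x)\ge\mathcal S(x)e^{-\mu dx}.$$

*Here $\mu=1$ if $d\ge2$, and $\mu<3/2$ if $d=1$. The lower bound is convex in $x\ge0$.*

**Proof.** Rescale so that the standard deviations lie in $[1,e^x]$. Let $Z$ be a standard Gaussian vector, and let $a_d\,\varrho^{d-1}e^{-\varrho^2/2}$ be the density of $|Z|$.

At radius $\varrho$, the best unconstrained standard deviation is $\varrho/\sqrt d$. Integration gives the formula for $\mathcal S$, with
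$$c_d=a_dd^{d/2}e^{-d/2}=\tfrac12\mathbb E\big||Z|^2-d\big|.$$
Thus $c_1=\sqrt{2/(\pi e)}<1/2$, and $c_d\le\sqrt{d/2}\le d/2$ for $d\ge2$.

The infimum is attained at an endpoint, so

$$e^{dx}\mathcal I(x)=(2\pi)^{-d/2}\int\min\big(e^{dx-|y|^2/2},\ e^{-|y|^2e^{-2x}/2}\big)\,dy.$$

Both entries increase with $x$, so this quantity is at least one. That proves the case $d=1$, with $\mu=1+c_1$.

The two entries cross at a radius $\varrho\in[\sqrt d,e^x\sqrt d]$, where their common value is at least $e^{-d/2}$. For $d\ge2$, the derivative of $e^{dx}\mathcal I(x)$ is therefore at least
$$de^{dx}\,\mathbb P(|Z|>\varrho)\ge d\,a_d\,\varrho^{d-2}e^{dx-\varrho^2/2}\ge c_d.$$
This gives $\mu=1$. Convexity follows from $\mu d\ge2c_d$. □

**Lemma 2.8.** *Let the draws have a positive continuous density $p$ on $[0,\pi]^d$, with modulus of continuity $\varpi$. Let $0<\beta<1$, with $\beta\le2/3$ if $d=1$. There is $\kappa\in(0,1)$, depending only on $\beta$ and $d$, such that the counter (5) a.s. satisfies (7) and*

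$$\Big\|\frac{f^n}{np}-1\Big\|_\infty=O\Big(\frac1{\log^2n}+n^{\kappa-1}\sum_{k=3}^nk^{-\kappa}\,\varpi(k^{-b}\log\log k)\Big).\tag{18}$$

*The implied constant may be random.*

**Proof.** *Concentration.* The kernels used before time $n$ are bounded by $A_n=C(1+\|f^n\|_\infty)^\beta$. Since $\beta<1$, both $\|f^n\|_\infty$ and the inverse windows are bounded by a fixed power of $n$. The conditional mean of the increment at $y$ is
$$D_k(y)=\int_{\mathbb R^d}p(x)G_{s_k(x)}(y-x)\,dx.$$

For a variable $X\in[0,A]$ with mean $D$, and for $0<\varepsilon\le1$, we have $\mathbb Ee^{\pm\varepsilon(X-D)/A}\le e^{\varepsilon^2D/A}$. Apply the resulting exponential supermartingale bound. Take a union over time intervals, over a grid of polynomial size in $y$, and over dyadic values of $A$, stopping when $A_k$ exceeds $A$. We find that a.s., for large $n$, all $l\le n$, all $y$, and $\varepsilon\in\{1,n^{-(1-\beta)/2}\}$,

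$$\Big|f^n(y)-f^l(y)-\sum_{k=l}^{n-1}D_k(y)\Big|\le\varepsilon\sum_{k=l}^{n-1}D_k(y)+\frac{CA_n\log n}\varepsilon.\tag{19}$$

*Rough bounds.* Lemma 2.7 gives $D_k\le C\log n$ for $k\le n$. Hence (19) gives $\|f^n\|_\infty\le Cn\log n$. All windows used before time $n$ therefore exceed $h_n=c(n\log n)^{-b}$.

Let $|x-y|\le h_n/\log n$ and $k\le n$. A Gaussian centered within $\log n$ windows of $y$ has, at $x$, at least $e^{-3}$ times its value at $y$. The other Gaussians contribute $o(1)$ in total to $f^k(y)$. Thus $1+f^k(x)\ge c(1+f^k(y))$.

A draw at such an $x$ consequently increases $f^k(y)$ by at least $c(1+f^k(y))^\beta$. It increases $(1+f^k(y))^{1-\beta}$ by at least a constant. By Chernoff's bound, there are at least $cn(h_n/\log n)^d$ such draws, uniformly in $y$. We conclude that
$$n(\log n)^{-C}\le f^n\le Cn\log n.$$
Then (19) gives $f^n=(1+O(n^{-c}))\sum_{k<n}D_k$ uniformly.

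*Contraction.* Let $X_k$ be the logarithm of the ratio of the maximum of $f^k/(kp)$ to its minimum. These two extrema lie on either side of one, since $\int f^k=k$.

Put $r_k=k^{-b/2}$ and $e_k=\varpi(r_k)+\log^{-2}k$. By the rough bounds, the Gaussian tails outside the ball $|x-y|\le r_k$ are smaller than any power of $1/k$. Inside the ball, the logarithms of the windows differ by at most $bX_k+Ce_k$. Lemma 2.7 gives, for large $k$,

$$\mathcal S(x_k)e^{-\mu dx_k}\le\frac{D_k(y)}{p(y)}\le\mathcal S(x_k),\qquad x_k=b(1+Ce_k)X_k+Ce_k.$$

Here the factors $1+O(e_k)$ have been absorbed into $x_k$.

Average over $k<n$. The upper bound is affine and the lower bound is convex. By Jensen's inequality, their averages have ratio at most $e^{\mu d\bar x}$, where $\bar x$ is the average of the $x_k$. Our assumptions give $\mu db=\mu\beta<1$. Fixing $\kappa\in(\mu\beta,1)$, and summing from a large initial time, we obtain

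$$X_n\le\frac\kappa n\sum_{k<n}X_k+\frac Cn\sum_{k<n}e_k.$$

The discrete Gronwall inequality yields

$$X_n=O\Big(n^{\kappa-1}\sum_{k\le n}k^{-\kappa}e_k\Big).\tag{20}$$

In particular $X_n\to0$, so the windows at time $k$ are comparable to $k^{-b}$. We can now repeat the argument with $r_k=k^{-b}\log\log k$, because the Gaussian tails are then $O(\log^{-2}k)$. This turns (20) into (18). Finally, $D_k$ is now bounded, and (19) with $\varepsilon=1$ gives (7). □

## 3. Least-square problem

We now take $m=q=1$, with the noise fully observed, and

$$j(u,x)=\tfrac12\big(u-u^*(x)\big)^2.$$

The sampled gradient vanishes at the optimum. The deterministic schedule converges on every such problem, by Theorem 2.2 with $f^k\equiv k$. The divergence below is therefore caused by the visit-count rule.

**Theorem 3.1.** *Assume (3), $\alpha+\beta<1$ and $\beta\le2/3$. Let $\varpi_0$ be a concave modulus of continuity with*

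$$\limsup_{t\to0}\ \varpi_0(t)\log(1/t)=\infty.$$

*There are a continuous function $u^*$ and a density $p$ on $[0,\pi]$, with $|\pi p-1|\le1/10$ and modulus of continuity at most $\varpi_0$, such that Algorithm 2.1 satisfies*

$$\sup_k\|u^k-u^*\|=\infty\quad\text{a.s.}$$

**Proof.** *Construction.* Take disjoint closed intervals $J_l\subset(0,\pi)$ accumulating only at zero. We describe the construction on $J_l$, usually omitting the index $l$. First fix the following objects.

- A smooth cutoff $\Phi$ with values in $[0,1]$, supported in $J_l$, even about its midpoint $z$, and equal to one on an open interval $J'$.
- A smooth function $\Psi$ with compact support in $J'$ and $\int\Psi=1$.
- The numbers $a=1/l$ and $\sigma=l^2(1+\|\Psi\|)$.
- An integer $T\ge1$ with $e^{2\sigma}\sum_{r>T}\sigma^r/r!\le1$.

For a large frequency $\nu$, put

$$n=\Big\lceil\big(\nu(\log\nu)^{1/4}\big)^{1/\beta}\Big\rceil,\qquad\delta=\frac{\sigma}{\beta(1-\alpha-\beta)\log n},\qquad s=\frac{(n/\pi)^{-2\beta}}4,\qquad\gamma=(n/\pi)^{-\alpha-\beta}.$$

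Define $\Omega>0$ by $n\gamma e^{-s(\Omega+\nu/2)^2}=1$. Let $\omega_r=\Omega+r\nu$ and $\Lambda_r=n\gamma e^{-s\omega_r^2}$. Since $s\Omega\nu\asymp(\log n)^{1/4}$,

$$\Lambda_r\ge e^{c(\log n)^{1/4}}\quad(-T\le r\le0),\qquad\Lambda_r\le e^{-c(\log n)^{1/4}}\quad(1\le r\le T).\tag{21}$$

With $y=x-z-\pi/(2\nu)$, set on $J_l$

$$p(x)=\frac{1+\delta\Phi(x)\cos\nu y}{\pi},\qquad u^*(x)=2a\Phi(x)\cos\omega_1y.$$

Outside the intervals, set $p=1/\pi$ and $u^*=0$. Each perturbation of $p$ is odd about $z$, so $p$ has integral one. The function $u^*$ is continuous because $a\to0$.

We choose the $\nu_l$ successively. The hypothesis on $\varpi_0$ allows arbitrarily large choices with $\delta_l\le2^{-l}\varpi_0(1/\nu_l)$. We also require that $\delta_l\le1/10$, that $\delta_l\le2^{-l}\log^{-2}n_{l-1}$ for $l\ge2$, and that $\nu_l\ge\|\Phi_l'\|_\infty$. By concavity, the modulus of $p$ satisfies

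$$\varpi(t)\le\sum_l\delta_l\min(1,\nu_lt)\le\varpi_0(t).\tag{22}$$

Below, $C_l$ denotes a constant determined before $\nu_l$ is chosen. We call a quantity *small* if it is $O(C_l(\log n_l)^{-c})$, where $c$ and the possibly random implied constant do not depend on $l$. We take $\nu_l$ so large that all small quantities occurring in the proof tend to zero as $l\to\infty$.

*The windows.* Let $\mathcal W$ be the set of the $\ell=\lceil n/\log^2n\rceil$ consecutive times starting at $n$. Insert (22) into (18).

- The earlier intervals contribute $O(C_ln^{-c})$.
- The later intervals contribute $O(\log^{-2}n)$.
- The current interval contributes $O(\delta(\log n)^{-c})$, because $\nu n^{-\beta}\asymp(\log n)^{-1/4}$.

Hence $(\log n)\|f^k/(np)-1\|_\infty$ is small for $k\in\mathcal W$. Also $s\omega_r^2=(1-\alpha-\beta)(\log n)(1+\text{small})$ for $|r|\le T$. For these $k$ and $r$, and for $x\in J'$, it follows that

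$$e^{-s_k(x)\omega_r^2}=e^{-s\omega_r^2}\,e^{2\sigma\cos\nu y}\,(1+\text{small}).\tag{23}$$

On the same set, the gain $\rho\epsilon$ equals $\gamma(1+\text{small})$.

*Test functions.* Put $\Theta_r(x)=\Psi(x)e^{-i\omega_ry}$. For $|r|\le T$, the absolute values of its cosine coefficients have sum at most $C_l$. Those at distance more than $n^{\beta/2}$ from $\omega_r$ have a sum that decays faster than any power of $n$. Therefore

$$\int K_{s'}(x,\cdot)\,\Theta_r=e^{-s'\omega_r^2}\big(\Theta_r(x)+O(C_ln^{-\beta/4})\big)\qquad(s'\le2s).\tag{24}$$

If $s'\le2s$ and $x\notin J'$, the integral decays faster than any power of $n$, by the Gaussian tail bound. If $s'\ge2s$, the cosine expansion bounds it by $C_le^{-s\omega_r^2}$.

Let $e^k=u^k-u^*$ and fix $M$. We work on the event $\{\sup_k\|e^k\|\le M\}$, and show that it has probability zero. Let $\bar e$ be the average of $e^k$ over $\mathcal W$.

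*Frequencies above $\Omega$ have not been fitted.* The window at each point is nonincreasing in time. By (23) and the bounds just given, every kernel used up to the end of $\mathcal W$ has integral $O(C_le^{-s\omega_r^2})$ against $\Theta_r$.

The martingale strong law gives $\sum_{k\le K}|e^k(\boldsymbol\xi^{k+1})|=O(K)$ on our event. The gains are eventually at most $Ck^{-\alpha-\beta}$. By partial summation, the absolute values of the coefficients of these kernels have sum $O(n\gamma)$. Thus $\int u^k\Theta_r=O(C_l\Lambda_r)$ for $k\in\mathcal W$. By (21) and the definition of $u^*$,

$$\int\bar e\,\Theta_r=-a\,\mathbf 1_{r=1}+\text{small}\qquad(1\le r\le T).\tag{25}$$

*Frequencies up to $\Omega$ have been fitted with a distorted weight.* Let $-T\le r\le0$. The total change of $\int e^k\Theta_r$ over $\mathcal W$ is at most $2M\|\Psi\|$. Express this change by (4), (23) and (24), and divide by $\ell\gamma e^{-s\omega_r^2}\ge\Lambda_r/\log^2n$. By (21),

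$$\frac1\ell\sum_{k\in\mathcal W}\big(e^k\,\Theta_r\,e^{2\sigma\cos\nu y}\big)(\boldsymbol\xi^{k+1})=\text{small}\cdot\Big(1+\frac1\ell\sum_{k\in\mathcal W}|e^k(\boldsymbol\xi^{k+1})|\Big).$$

Replace $e^k$ by $e^k\mathbf 1_{\|e^k\|\le M}$, which changes nothing on our event. By Chebyshev's inequality, each of the two averages is within $\ell^{-1/4}$ of the average of its conditional means, except with probability $C_lM^2\ell^{-1/2}$. These probabilities are summable in $l$ if the $\nu_l$ grow fast enough. Since $\pi p=1+\text{small}$ on $J'$, we obtain

$$\int\bar e\,\Theta_r\,e^{2\sigma\cos\nu y}=\text{small}\qquad(-T\le r\le0).\tag{26}$$

*Contradiction.* The factorization $e^{2\sigma\cos\nu y}=\exp(\sigma e^{i\nu y})\exp(\sigma e^{-i\nu y})$ gives

$$e^{2\sigma\cos\nu y}\sum_{r\ge0}\frac{(-\sigma)^r}{r!}\,\Theta_{-r}=\sum_{r\ge0}\frac{\sigma^r}{r!}\,\Theta_r.$$

Integrate this identity against $\bar e$. The terms with $r>T$ contribute at most $2M\|\Psi\|$ in total. By (25) and (26),

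$$\Big|\int\bar e\,\Theta_0-\sigma a\Big|\le2M\|\Psi\|+\text{small}.$$

But $|\int\bar e\,\Theta_0|\le M\|\Psi\|$, whereas $\sigma a=l(1+\|\Psi\|)$. This is impossible for large $l$. The event therefore has probability zero for every $M$. □

## 4. Conclusion

For the problems and exponents considered here, the behaviour of the visit-count rule depends on the schedule. If $\alpha+\beta=1$, continuity of the density is enough for convergence, and suitable tuning gives the classical nonparametric rate. If $\alpha+\beta<1$, the threshold is a modulus of continuity of order $1/\log(1/t)$, and wider counting windows remove the requirement.

We have not settled the case of a modulus exactly of that order. The restriction $\beta\le2/3$ in dimension one enters only through Lemma 2.8, and we do not know whether it is needed. Our proofs also do not cover pointwise constraints on the control, densities that vanish, or kernels that are not reflected at the boundary.
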